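\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A characterization of the elliptical asymptotic minimizers in entropic uncertainty principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zozor and Vignat proved that Student-t vectors attain the bound of the R\'enyi entropic uncertainty relation as the dimension $n$ tends to infinity, and asked for the minimal conditions under which this happens. We answer this question for elliptical wave functions. For R\'enyi indices $p/2$ and $q/2$, with $1<p<2$ and $1/p+1/q=1$, the bound is asymptotically attained if and only if the best $L^p$--$L^q$ correlation of the wave function with a Gaussian of the same shape is $e^{-o(n)}$. This follows from a two-sided estimate, valid for $n\ge3$, whose constants do not depend on $n$ and whose two sides are asymptotically sharp. For Shannon entropies we obtain a different necessary and sufficient condition, assuming that the logarithms of the radii have finite variance. As applications, we find the gap between the Student-t entropy sum and its bound up to a bounded error, uniformly in the degrees of freedom, and we solve the Student-r case, for which the evidence was numerical. In particular, the uniform law on the ball asymptotically attains the bound for every $p<2$, but misses the Shannon bound by $\log 2$ per dimension.
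\end{abstract}

\noindent{\it Key words:} entropic uncertainty relation, Hausdorff--Young inequality, high dimension, elliptical distributions, Mellin transform.

\section{Introduction}

Let $\Psi_n\in L^2(\R^n)$ be a normalized wave function, with Fourier transform
$\widehat\Psi_n(\xi)=(2\pi)^{-n/2}\int\Psi_n(x)e^{-i\xi^tx}\dd x$.
Let $X_n$ and $\widetilde X_n$ be random vectors with probability density functions (pdfs) $|\Psi_n|^2$ and $|\widehat\Psi_n|^2$. The R\'enyi entropy of a pdf $f$ is $H_\lambda=\frac1{1-\lambda}\log\int f^\lambda$, and $H_1=H=-\int f\log f$ is its Shannon entropy. For $p>1$ and $\frac1p+\frac1q=1$, whenever the entropies exist,
\begin{equation}\label{EUR}
U_p(X_n)=\frac{H_{p/2}(X_n)+H_{q/2}(\widetilde X_n)}{n}\ \ge\ B_p=\log(2\pi)+\frac{\log p}{p-2}+\frac{\log q}{q-2},
\end{equation}
with $B_2=1+\log\pi$. The Shannon case is due to Beckner \cite{Bec75} and to Bialynicki-Birula and Mycielski \cite{BM}. The R\'enyi case \cite{Bia06,ZV} restates the sharp Hausdorff--Young inequality, whose only extremizers are Gaussian \cite{Lieb}. We call $(\Psi_n)$ an \emph{asymptotic minimizer} of index $p$ if $U_p(X_n)\to B_p$.

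Abe and Rajagopal \cite{AR} observed that Cauchy vectors are asymptotic minimizers for $p=2$. The main theorem of Zozor and Vignat \cite{ZV} is that $U_p(X_n)=B_p+o(1)$ for the Student-t family. They found the same behavior numerically for Student-r vectors, and left two problems open: to treat the Student-r case analytically, and to find the minimal conditions for asymptotic equality. They expected ellipticity to be nearly sufficient. Further examples were found later among harmonic and hydrogenic states with fixed quantum numbers, from the asymptotics of orthogonal polynomials \cite{PTD,PTTD}. All these results concern explicit families. In another direction, Christ \cite{Christ} proved that a function for which the Hausdorff--Young ratio is close to its maximum is close to a Gaussian. This does not describe asymptotic minimizers, for which the ratio may fall short of its maximum by any factor $e^{-o(n)}$.

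Here we give necessary and sufficient conditions in the elliptical class. We use the classical diagonalization of the radial Fourier transform by the Mellin transform \cite{Tit}, whose behavior in high dimension also underlies recent work on the Cohn--Elkies bound \cite{OAI}. In the R\'enyi case we interpolate between $L^p$ and $L^\infty$ after a decomposition in frequency, an idea borrowed from refined Sobolev inequalities \cite{GMO}. In the Shannon case we split the entropy sum into radial entropies and logarithmic moments, as Rudnicki, S\'anchez-Moreno and Dehesa \cite{RSD} did to obtain lower bounds. We evaluate these moments by the identity behind Beckner's logarithmic uncertainty principle \cite{Bec95}.

The plan is the following.
\begin{itemize}
\item In Section~\ref{sec:deficit} we define the deficit $\Delta_p=n(U_p-B_p)$ and the Gaussian correlation $e^{-K_p}$.
\item In Sections~\ref{sec:line}--\ref{sec:shannon} we treat general elliptical wave functions. For $1<p<2$ we prove that $\Delta_p=o(n)$ if and only if $K_p=o(n)$, and we find all possible finite limits of $(K_p/n,\Delta_p/n)$ (Theorems~\ref{main} and~\ref{sharp}). The case $p>2$ follows by exchanging $\Psi_n$ and $\widehat\Psi_n$. Theorem~\ref{shannon} covers $p=2$, under a logarithmic moment assumption.
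\item In Sections~\ref{sec:t} and~\ref{sec:r} we return to the Student families. We replace the term $o(1)$ of \cite{ZV} by an explicit expression with error $O(1/n)$, and we decide which Student-r sequences are asymptotic minimizers.
\end{itemize}

\section{The deficit in the R\'enyi uncertainty relation}\label{sec:deficit}

We usually drop the index $n$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $p$. We write $\log_+=\max(\log,0)$ and $\psi=\Gamma'/\Gamma$, and recall that $\psi'(x)\asymp x^{-1}+x^{-2}$ for $x>0$. Put
\[
a=\frac1{2q},\qquad b=\frac1{2p},\qquad \alpha=na,\qquad \beta=nb,\qquad d=2(b-a)=\frac{2-p}{p},
\]
so that $\alpha+\beta=n/2$. Let $g_t(x)=e^{-t|x|^2/2}$.

The \emph{deficit} of $\Psi$ is $\Delta_p=n(U_p-B_p)\ge0$. For $p\ne2$ we have $H_{p/2}(X)=\frac2d\log\|\Psi\|_p$ and $H_{q/2}(\widetilde X)=-\frac2d\log\|\widehat\Psi\|_q$. Since Gaussians give equality in \eqref{EUR},
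\begin{equation}\label{ratio}
\Delta_p=-\frac2d\log R_p,\qquad R_p=\frac{\|g_1\|_p}{\|g_1\|_q}\,\frac{\|\widehat\Psi\|_q}{\|\Psi\|_p}.
\end{equation}
Note that $\Delta_p(\Psi)=\Delta_q(\widehat\Psi)$.

We call $\Psi$ \emph{elliptical} if it is a complex-valued function of $x^t\Sigma^{-1}x$ for a positive definite matrix $\Sigma$. This includes the square roots of elliptical pdfs, which are the wave functions studied in \cite{ZV}. The deficit is invariant under invertible linear changes of variable, so we always take $\Sigma=I_n$. For $p\le2$ and $\Psi\in L^p$, define $K_p\ge0$ by
\begin{equation}\label{defK}
e^{-K_p}=\sup_{t>0}\frac{\left|\int\Psi g_t\right|}{\|\Psi\|_p\,\|g_t\|_q}.
\end{equation}
This quantity does not involve the Fourier transform of $\Psi$.

\section{Asymptotic equality in the elliptical class}

\subsection{Reduction to a multiplier on the line}\label{sec:line}

On the line we write $\F z(s)=\int z(y)e^{-isy}\dd y$, $N(D)z=\F^{-1}(N\F z)$ and $\check z(y)=z(-y)$. If $z$ is a pdf with variance $\sigma^2$, $1<r\le\infty$ and $\frac1r+\frac1{r'}=1$, then
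\begin{equation}\label{norms}
\|z\|_r\ge\tfrac34(4\sigma)^{-1/r'},\qquad\text{and}\qquad \|z\|_r\le\sigma^{-1/r'}\ \text{ if $z$ is log-concave}.
\end{equation}
The first bound follows from the inequalities of Chebyshev and H\"older. The second follows from the bound $\|z\|_\infty\le1/\sigma$ for log-concave pdfs \cite[Lemma 5.5]{LV}.

For $\gamma>0$ let
\[
k_\gamma(y)=\frac{e^{\gamma y-e^y}}{\Gamma(\gamma)},\qquad G_\gamma(s)=\F\check k_\gamma(s)=\frac{\Gamma(\gamma+is)}{\Gamma(\gamma)},\qquad M(s)=\frac{G_\alpha(s)}{G_\beta(-s)}.
\]
The function $k_\gamma$ is a log-concave pdf with variance $\psi'(\gamma)$. By \eqref{norms}, $\|k_\alpha\|_q\asymp n^{1/(2p)}$ and $\|k_\beta\|_p\asymp n^{1/(2q)}$. For $\tau\ge0$ define
\[
\phi_a(\tau)=\int_0^\tau\arctan\frac ta\dd t=\tau\arctan\frac\tau a-\frac a2\log\Big(1+\frac{\tau^2}{a^2}\Big),
\]
define $\phi_b$ likewise, and put
\begin{equation}\label{Phi}
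\Phi(\tau)=\phi_a(\tau)-\phi_b(\tau)=\frac12\int_a^b\log\Big(1+\frac{\tau^2}{x^2}\Big)\dd x .
\end{equation}
Stirling's formula $\log\Gamma(z)=(z-\frac12)\log z-z+O(1)$ is uniform on $\re z\ge\min(a,b)$. Taking real parts gives, for all real $s$,
\begin{equation}\label{stirling}
|G_\alpha(s)|\asymp\Big(1+\frac{s^2}{\alpha^2}\Big)^{-1/4}e^{-n\phi_a(|s|/n)},\qquad |M(s)|\asymp e^{-n\Phi(|s|/n)}.
\end{equation}
In particular, $M$ is bounded when $p\le2$.

Write $\Psi(x)=P(|x|^2/2)$ and $\widehat\Psi(\xi)=\widetilde P(|\xi|^2/2)$, and define the \emph{profiles}
\[
u(y)=e^{\beta y}P(e^y),\qquad v(y)=\frac{\Gamma(\beta)}{\Gamma(\alpha)}\,e^{-\alpha y}\widetilde P(e^{-y}).
\]

\begin{lemma}\label{reduction}
If $\Psi\in L^p$ is elliptical, then
\begin{equation}\label{Ruv}
R_p=\frac{\|k_\beta\|_p}{\|k_\alpha\|_q}\,\frac{\|v\|_q}{\|u\|_p}\asymp n^{-d/2}\,\frac{\|v\|_q}{\|u\|_p}.
\end{equation}
If moreover $p\le2$ and $w=\check k_\alpha*u$, then
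\begin{equation}\label{Kuw}
e^{-K_p}=\frac{\|w\|_\infty}{\|k_\alpha\|_q\|u\|_p},\qquad w=k_\beta*v,\qquad v=M(D)u .
\end{equation}
\end{lemma}

\begin{proof}
With $\omega_n=(2\pi)^{n/2}/\Gamma(n/2)$, polar coordinates give
\[
\int_{\R^n}P(|x|^2/2)\dd x=\omega_n\int_\R P(e^y)e^{ny/2}\dd y .
\]
Hence $\|\Psi\|_p=\omega_n^{1/p}\|u\|_p$, and $R_p$ is a constant multiple of $\|v\|_q/\|u\|_p$. The constant is found from $\Psi=g_1$, for which $R_p=1$, $u=\Gamma(\beta)k_\beta$ and $v=\Gamma(\beta)\check k_\alpha$.

For $t=e^{-y}$ the same formula gives $\|g_t\|_q=\omega_n^{1/q}\Gamma(\alpha)e^{\alpha y}\|k_\alpha\|_q$ and
\[
\int\Psi g_t=\omega_n\Gamma(\alpha)e^{\alpha y}w(y),\qquad
\int\widehat\Psi g_{1/t}=\omega_n\Gamma(\alpha)e^{-\beta y}(k_\beta*v)(y).
\]
This proves the first identity in \eqref{Kuw}. The second is Parseval's relation $\int\Psi g_t=t^{-n/2}\int\widehat\Psi g_{1/t}$. If $u\in C_c^\infty$, then $v$ is integrable, and applying $\F$ to the second identity gives the third. It extends to $u\in L^p$ by density, because $u\mapsto v$ and $\F$ are bounded from $L^p$ to $L^q$ by the Hausdorff--Young inequality, and $M$ is bounded.
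\end{proof}

For $p\le2$, these formulas define $R_p$ and $K_p$ for every nonzero $u\in L^p(\R)$, and $K_p$ is finite because $G_\alpha$ has no zero. Both are continuous in $u$ and are unchanged when $u$ is multiplied by a constant. Every nonzero $u\in C_c^\infty$ is, up to such a constant, the profile of a wave function.

The next lemma says that, on a short frequency interval, our multipliers act on norms as constants do.

\begin{lemma}\label{local}
Let $N$ be $G_\alpha$ or $M$. Let $s_0\in\R$ and $h>0$ satisfy $h(|s_0|+h)\le C_0n$. If $z$ is a Schwartz function and $\F z$ is supported in $[s_0-h,s_0+h]$, then
\[
\|N(D)z\|_r\asymp|N(s_0)|\,\|z\|_r\qquad(1\le r\le\infty),
\]
with constants depending only on $p$ and $C_0$.
\end{lemma}

\begin{proof}
Write $N=e^\Lambda$ with $\Lambda$ smooth. The series $\psi'(\zeta)=\sum_{j\ge0}(\zeta+j)^{-2}$ gives $|\Lambda''|\le\psi'(\alpha)+\psi'(\beta)\le C/n$. As $\re\Lambda$ is even, $|\re\Lambda'(s_0)|\le C|s_0|/n$. Therefore
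\[
N(s_0+ht)=N(s_0)\,e^{iht\im\Lambda'(s_0)}\,e^{\ell(t)},
\]
where $\ell(0)=0$ and $|\ell'|\le CC_0$ on $[-2,2]$. Fix $\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. The functions $\chi_0e^{\pm\ell}$ are bounded in the Sobolev space $H^1$, so their inverse Fourier transforms are bounded in $L^1$. This $L^1$ norm does not change when the multiplier is translated, dilated or multiplied by a linear phase. Hence, on functions with spectrum in $[s_0-h,s_0+h]$, both $N(D)/N(s_0)$ and its inverse are convolutions with kernels of bounded $L^1$ norm.
\end{proof}

\subsection{The general R\'enyi case}

Let $1<p<2$, so that $a<b$ and $a/b=p-1$. Define $L_p:[0,\infty)\to[0,\infty)$ by
\[
L_p(\phi_a(\tau))=\frac2d\,\Phi(\tau),\qquad\tau\ge0 .
\]
By \eqref{Phi}, $L_p$ is continuous and strictly increasing, with $L_p(k)\sim2pk$ as $k\to0$ and $L_p(k)\sim\log k$ as $k\to\infty$. Thus $L_p(k)\asymp\log(1+k)$.

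\begin{theorem}\label{main}
Let $1<p<2$. There is a constant $C$, depending only on $p$, such that for every $n\ge3$ and every elliptical wave function $\Psi\in L^p(\R^n)$,
\begin{equation}\label{twosided}
n\,L_p\Big(\frac{K_p}n\Big)-C\log(2+K_p)\ \le\ \Delta_p\ \le\ \frac{2p}{2-p}\,K_p .
\end{equation}
In particular, a sequence of such wave functions is an asymptotic minimizer of index $p$ if and only if $K_p(\Psi_n)=o(n)$.
\end{theorem}

\begin{proof}
Write $K=K_p$. By \eqref{Kuw}, $\|w\|_\infty\le\|k_\beta\|_p\|v\|_q$. This means that $e^{-K}\le R_p$, which is the upper bound.

For the lower bound we need two properties of $\Phi$. Concavity of the arctangent gives $\arctan(t/b)\ge\frac ab\arctan(t/a)$, so
\begin{equation}\label{slope}
\Phi'\le(2-p)\,\phi_a' .
\end{equation}
Also $\Phi'(t)\ge(b-a)t/(b^2+t^2)$ by \eqref{Phi}, so
\begin{equation}\label{growth}
\Phi(t)-\Phi(\tau)\ge\frac d4\log\Big(1+\frac{(t-\tau)^2}{b^2+\tau^2}\Big)\qquad(t\ge\tau\ge0).
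\end{equation}
By \eqref{slope}, $L_p(k)\le2pk$. Since $\Delta_p\ge0$, we may therefore assume $K\ge1$. By continuity we may also assume $u\in C_c^\infty$ and $\|u\|_p=1$. Then $\|w\|_\infty\le Cn^{1/(2p)}e^{-K}$.

Define $\tau$ by $n\phi_a(\tau)=K$, and let $T=n\tau$. As $\phi_a(\tau)\ge c\min(\tau,\tau^2)$,
\[
T\le C(\sqrt{nK}+K)\le C\sqrt n\,K .
\]
Put $J=\lceil TK/\sqrt n\,\rceil$ and $h=T/J$. Then $J\le CK^2$, $h\le\sqrt n/K$ and $h(T+h)\le Cn$. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$, and decompose
\[
u=\sum_{|j|\le J}u_j+u_*,\qquad u_j=\chi(D/h-j)u .
\]
The operators $\chi(D/h-j)$ are uniformly bounded on every $L^r$, and $|\F u_*|\le\mathbf 1_{|s|>T}|\F u|$.

\emph{Low frequencies.} Let $|j|\le J$ and $\tau_j=|j|h/n\le\tau$. We have $\|u_j\|_p\le C$ and $G_\alpha(D)u_j=\chi(D/h-j)w$. Lemma~\ref{local} and \eqref{stirling} give
\[
\|u_j\|_\infty\le\frac{C\|w\|_\infty}{|G_\alpha(jh)|}\le CK^{1/2}n^{1/(2p)}e^{-n(\phi_a(\tau)-\phi_a(\tau_j))}.
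\]
Now $\|u_j\|_q\le\|u_j\|_p^{p-1}\|u_j\|_\infty^{2-p}$. A second use of Lemma~\ref{local}, followed by \eqref{slope}, yields
\begin{align*}
\|M(D)u_j\|_q&\le CK^{1/2}n^{d/2}\exp\big(-n\Phi(\tau_j)-n(2-p)(\phi_a(\tau)-\phi_a(\tau_j))\big)\\
&\le CK^{1/2}n^{d/2}e^{-n\Phi(\tau)} .
\end{align*}

\emph{High frequencies.} Since $\frac1p=d+\frac1q$, the inequalities of Hausdorff--Young and H\"older on the line give
\[
\|M(D)u_*\|_q\le C\|M\F u_*\|_p\le C\|M\mathbf 1_{|s|>T}\|_{1/d}\|\F u\|_q\le C\|M\mathbf 1_{|s|>T}\|_{1/d}.
\]
By \eqref{stirling} and \eqref{growth}, and because $n\ge3$,
\begin{align*}
\int_{|s|>T}|M|^{1/d}\dd s&\le Cn\,e^{-n\Phi(\tau)/d}\int_0^\infty\Big(1+\frac{x^2}{b^2+\tau^2}\Big)^{-n/4}\dd x\\
&\le C\sqrt n\,(1+\tau)\,e^{-n\Phi(\tau)/d}.
\end{align*}
As $1+\tau\le CK$ and $d<1$, we obtain $\|M(D)u_*\|_q\le CKn^{d/2}e^{-n\Phi(\tau)}$.

Adding the $2J+2$ contributions and using \eqref{Ruv}, we find $R_p\le CK^{5/2}e^{-n\Phi(\tau)}$. By \eqref{ratio}, this is the lower bound in \eqref{twosided}.

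Finally, $K=o(n)$ implies $\Delta_p=o(n)$ by the upper bound. Since $2+K\le2n(1+K/n)$, the lower bound gives $(cn-C)\log(1+K/n)\le\Delta_p+C\log(2n)$, and the converse follows.
\end{proof}

Neither side of \eqref{twosided} can be improved at the level of entropy rates.

\begin{theorem}\label{sharp}
Let $1<p<2$. A pair $(k,\ell)\in[0,\infty)^2$ is the limit of $(K_p/n,\,U_p-B_p)$ along some sequence of elliptical wave functions $\Psi_n\in L^p(\R^n)$ if and only if
\[
L_p(k)\le\ell\le\frac{2p}{2-p}\,k .
\]
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{main}. Conversely, let $(k,\ell)$ satisfy these inequalities, and define $\tau_0$ by $\phi_a(\tau_0)=k$. Then $0\le k-d\ell/2\le\phi_b(\tau_0)$, so $k-d\ell/2=\phi_b(\tau)$ for some $\tau\in[0,\tau_0]$. With $\kappa=k-\phi_a(\tau)\ge0$ we have
\[
k=\phi_a(\tau)+\kappa,\qquad d\ell/2=\Phi(\tau)+\kappa .
\]
Let $z=\F^{-1}\chi$, with $\chi$ as above, and put
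\[
u(y)=e^{in\tau y}z(y)+2e^{n\kappa}e^{is_ny}z(y).
\]
Then $\|u\|_p\asymp e^{n\kappa}$. By Lemma~\ref{local} with $h=1$ and by \eqref{stirling}, the first term alone would give
\[
\|w\|_\infty=e^{-n\phi_a(\tau)+o(n)},\qquad\|v\|_q=e^{-n\Phi(\tau)+o(n)} .
\]
The second term contributes at most $Ce^{n\kappa}\|G_\alpha\chi(\cdot-s_n)\|_1$ to the first norm and at most $Ce^{n\kappa}\|M\chi(\cdot-s_n)\|_p$ to the second. For fixed $n$, both bounds tend to $0$ as $s_n\to\infty$. Choose $s_n$ so large that each is at most half the contribution of the first term. Lemma~\ref{reduction} then gives $K_p/n\to k$ and $\Delta_p/n\to\ell$. To obtain wave functions, approximate each $u$ in $L^p$ by an element of $C_c^\infty$, changing $K_p$ and $\Delta_p$ by at most $1$.
\end{proof}

\subsubsection{Log-concave profiles: the deficit up to a bounded error}

For a large class of nonnegative wave functions, the deficit is determined by a single variance.

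\begin{theorem}\label{logconcave}
Let $1<p<2$ and $n\ge4/(2-p)$. Let $\Psi\in L^p$ be a nonnegative elliptical wave function whose profile $u$ is log-concave, and let $\sigma^2$ be the variance of the pdf $u/\int u$. Then
\begin{equation}\label{LC}
\Delta_p=\log_+(n\sigma^2)+\frac1{q-2}\log_+\frac1{n\sigma^2}+O(1).
\end{equation}
In particular, if $\Psi$ is the square root of an elliptical log-concave pdf, then $\Delta_p\le\frac{\log n}{q-2}+O(1)$.
\end{theorem}

\begin{proof}
Normalize $\int u=1$. Then $w$ is a pdf with variance $\sigma^2+\psi'(\alpha)$. By \eqref{Kuw} and \eqref{norms},
\begin{equation}\label{vlower}
\|v\|_q\ge\|w\|_q\ge c\,(\sigma^2+1/n)^{-1/(2p)} .
\end{equation}
By \eqref{stirling} and \eqref{growth} with $\tau=0$, $|M(s)|^p\le C(1+s^2/\beta^2)^{-n(2-p)/4}$. As $|\F u|\le1$,
\begin{equation}\label{vupper}
\|v\|_q\le C\|M\F u\|_p\le C\|M\|_p\le Cn^{1/(2p)} .
\end{equation}
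These two bounds do not use log-concavity. When $u$ is log-concave, its total variation is $2\|u\|_\infty\le2/\sigma$. Hence $|\F u(s)|\le\min(1,2/(\sigma|s|))$, and $\|v\|_q\le C\|\F u\|_p\le C\sigma^{-1/p}$. So \eqref{vlower} is sharp up to a constant. Since $\|u\|_p\asymp\sigma^{-1/q}$, \eqref{Ruv} gives
\[
R_p\asymp(n\sigma^2)^{1/(2q)}(1+n\sigma^2)^{-1/(2p)} .
\]
This is \eqref{LC}, because $dq=q-2$.

Suppose that $\Psi$ itself is log-concave. It is then a nonincreasing log-concave function of $r=|x|$, so $u$ is log-concave. Monotonicity gives $u(y')\ge e^{\beta(y'-y)}u(y)$ for $y'<y$. Integrating in $y'$ shows that $\|u\|_\infty\le\beta$, whence $\sigma\ge c/n$ by \eqref{norms}. On the other hand, if $r>0$ has a pdf equal to $r^{\gamma-1}$ times a log-concave function, with $\gamma\ge1$, then $\Var\log r\le\psi'(\gamma)$ \cite{BobMad}. With $\gamma=2\beta$ this gives $\sigma^2\le4\psi'(2\beta)\le C/n$. The last assertion follows.
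\end{proof}

\subsection{The general Shannon case}\label{sec:shannon}

Now let $p=2$, so that $\alpha=\beta=n/4$. Put $Y=\log(|X|^2/2)$ and $\widetilde Y=\log(|\widetilde X|^2/2)$. The pdfs of $Y$ and $-\widetilde Y$ are proportional to $|u|^2$ and $|v|^2$. Let $S$ be a random variable with pdf proportional to $|\F u|^2$; up to a constant factor, it is the outcome of measuring the generator of dilations in the state $\Psi$. Define
\[
A=H(Y)+H(\widetilde Y)+\log n,\qquad Q=\frac n2\,E\log\Big(1+\frac{16S^2}{n^2}\Big).
\]
The term $A$ measures how widely the state is spread over scales, and $Q$ measures its radial oscillation.

\begin{theorem}\label{shannon}
Let $n\ge8$, and let $\Psi$ be an elliptical wave function with $EY^2+E\widetilde Y^2<\infty$. Then $A$ and $Q$ are finite and, with absolute constants,
\begin{equation}\label{AQ}
\Delta_2=A+Q+O(1),\qquad A\ge-\frac Q2-C .
\end{equation}
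Hence a sequence of such wave functions is an asymptotic minimizer of index $2$ if and only if
\[
E\log\Big(1+\frac{16S^2}{n^2}\Big)\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{H(Y)+H(\widetilde Y)}n\le0 .
\]
\end{theorem}

\begin{proof}
Here $M=e^{i\vartheta}$. Since $\psi(\zeta)=\log\zeta+O(1/|\zeta|)$ for $\re\zeta\ge1$,
\[
\vartheta'(s)=2\re\psi\Big(\frac n4+is\Big)=2\log\frac n4+\log\Big(1+\frac{16s^2}{n^2}\Big)+O(1/n).
\]
By the moment assumption, $\F u$ and $\F v=e^{i\vartheta}\F u$ belong to $H^1$. Differentiating, we see that $\vartheta'\F u\in L^2$, so that $Q<\infty$, and that
\begin{equation}\label{commut}
yv=M(D)\big(yu-\vartheta'(D)u\big).
\end{equation}
The operator $M(D)$ is unitary. Taking the inner product of \eqref{commut} with $v=M(D)u$ gives
\begin{equation}\label{logmom}
EY+E\widetilde Y=E\vartheta'(S)=2\log\frac n4+\frac{2Q}n+O(1/n).
\end{equation}

For $t\ge1$ we have $\int(1+16s^2/n^2)^{-t}\dd s\le n/\sqrt t$. Gibbs' inequality therefore gives $H(S)\le\log(n/\sqrt t)+2tQ/n$. As $|\F v|=|\F u|$, the one-dimensional case of \eqref{EUR} shows that $H(Y)$ and $H(\widetilde Y)$ are both at least $-H(S)$. Hence
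\begin{equation}\label{Alower}
A\ge\log\frac tn-\frac{4t}n\,Q\qquad(t\ge1).
\end{equation}
The choice $t=n/8$ gives the inequality in \eqref{AQ}. Also $A<\infty$, because $Y$ and $\widetilde Y$ have finite variance.

The pdf of $Y$ is $\omega_ne^{ny/2}|P(e^y)|^2$. Thus $H(X)=H(Y)+\frac n2EY+\log\omega_n$, and likewise for $\widetilde X$. By Stirling's formula, $2\log\omega_n=n\log(4\pi e/n)+\log n+O(1)$. Together with \eqref{logmom}, this gives
\[
H(X)+H(\widetilde X)=n\log(\pi e)+A+Q+O(1),
\]
which completes the proof of \eqref{AQ}. It follows that $\max(A,Q/2)-C\le\Delta_2\le A+Q+C$, and this proves the criterion.
\end{proof}

The theorem contains a sufficient condition that involves only $\Psi$. We have $ES^2=\frac14\|x^t\nabla\Psi+\frac n2\Psi\|_2^2$ and $Q\le8ES^2/n$. Since $|\vartheta''|\le C/n$, differentiating $\F v=e^{i\vartheta}\F u$ as in \eqref{commut} gives
\[
(\Var\widetilde Y)^{1/2}\le(\Var Y)^{1/2}+C(ES^2)^{1/2}/n
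\]
whenever the right side is finite. So an elliptical sequence is an asymptotic minimizer of index $2$ as soon as $\|x^t\nabla\Psi_n+\frac n2\Psi_n\|_2=o(n)$ and $\Var\log|X_n|\le e^{o(n)}$.

\subsection{The Student-t case: the exact order of the deficit}\label{sec:t}

The Student-t law with $m>0$ degrees of freedom corresponds to $\Psi\propto(1+|x|^2)^{-(n+m)/4}$. This function belongs to $L^p$ exactly when
\[
\mu=\frac{n+m}4-\frac n{2p}>0,
\]
which is the admissibility condition of \cite{ZV}.

\begin{theorem}\label{studentt}
Let $1<p<\infty$. Uniformly in $n\ge8$ and in $m>0$ with $\mu>0$,
\[
U_p(X_n)=B_p+\frac1n\log\big(1+n\psi'(\mu)\big)+O(1/n).
\]
Hence a sequence of admissible Student-t vectors, with $m$ depending on $n$ in any way, is an asymptotic minimizer if and only if $\log_+(1/\mu)=o(n)$.
\end{theorem}

\begin{proof}
Let $\gamma=\beta+\mu=(n+m)/4$. Up to a dilation and a constant factor,
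\[
\Psi(x)=\Gamma(\gamma)\big(1+|x|^2/2\big)^{-\gamma}=\int_0^\infty g_t(x)\,t^{\gamma-1}e^{-t}\dd t .
\]
The profiles of $g_t$ are $\Gamma(\beta)t^{-\beta}k_\beta(y+\log t)$ and $\Gamma(\beta)t^{-\beta}\check k_\alpha(y+\log t)$. Integrating in $t$ and dividing by $\Gamma(\beta)\Gamma(\mu)$, we get
\[
u=k_\beta*\check k_\mu,\qquad v=\check k_\alpha*\check k_\mu .
\]
These are log-concave pdfs. With $V=1+n\psi'(\mu)$, both have variance $\asymp V/n$. For $p\ne2$, \eqref{norms} and \eqref{Ruv} give $R_p\asymp V^{-d/2}$, that is, $\Delta_p=\log V+O(1)$.

Let $p=2$. The pdfs of $Y$ and $\widetilde Y$ are log-concave, and by \eqref{norms} their maxima are $\asymp\sqrt{n/V}$. The entropy of a log-concave pdf $z$ with variance $\sigma^2$ satisfies
\[
-\log\|z\|_\infty\le H\le\log(\sqrt{2\pi e}\,\sigma)\le\log\sqrt{2\pi e}-\log\|z\|_\infty .
\]
Thus $A=\log V+O(1)$. Moreover $u'/u=\alpha-\gamma e^y/(1+e^y)$, and $e^Y/(1+e^Y)$ has the beta law with parameters $2\alpha$ and $2\mu$. Hence
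\[
ES^2=\frac{\|u'\|_2^2}{\|u\|_2^2}=\frac{\alpha\mu}{2\gamma+1}\le\frac n8 .
\]
So $0\le Q\le1$, and Theorem~\ref{shannon} gives $\Delta_2=\log V+O(1)$. The last assertion follows from $\psi'(\mu)\asymp\mu^{-1}+\mu^{-2}$.
\end{proof}

For Cauchy vectors ($m=1$) we obtain $U_2=1+\log\pi+\frac{\log n}n+O(1/n)$, while $U_p=B_p+O(1/n)$ for each $p>2$. The theorem also shows that the statement in \cite{ZV} needs a restriction when $m$ varies with $n$: for $m=e^{-n}$, $U_2-B_2$ tends to $2$.

\subsection{The Student-r case: an analytical solution}\label{sec:r}

The Student-r law with parameter $m>n-2$ corresponds to $\Psi\propto(1-|x|^2)_+^\eta$, where $\eta=(m-n)/4>-1/2$. Put
\[
\rho=\beta-\alpha+\eta+\frac12=\frac{m+n+2}4-\frac nq .
\]
The condition $\rho>0$ says that $\widehat\Psi\in L^q$ \cite{ZV}. It always holds when $p\le2$.

\begin{theorem}\label{studentr}
Let $1<p<\infty$. Uniformly in $m>n-2$ with $\rho>0$, and in $n$ larger than a constant depending only on $p$,
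\[
\Delta_p=\begin{cases}
\dfrac1{q-2}\log\dfrac{m+4}{m-n+4}+O(1),&p<2,\\[3mm]
\dfrac n2\big(\psi(\rho+\frac12)-\psi(\rho)\big)+O\big(\log n+1/\rho\big),&p=2,\\[3mm]
\dfrac2{2-q}\log_+\dfrac1\rho+O(\log n),&p>2.
\end{cases}
\]
Hence a sequence of such Student-r vectors is always an asymptotic minimizer for $p<2$. For $p=2$ it is one if and only if $m-n\to\infty$, and for $p>2$ if and only if $\log_+(1/\rho)=o(n)$.
\end{theorem}

\begin{proof}
After a dilation, take $P(t)=(1-t)_+^\eta$. With $\nu=\frac n2+\eta=2\alpha+\rho-\frac12$, Sonine's integral \cite[6.567--1]{GR} gives $\widetilde P(t)=\Gamma(\eta+1)t^{-\nu/2}J_\nu(2\sqrt t)$. Let $\lambda=\beta+\eta+1=\alpha+\rho+\frac12$, and let $\mathrm B$ denote the beta function. Normalizing $\int u=1$, we have
\begin{equation}\label{ruv}
u(y)=\frac{e^{\beta y}(1-e^y)_+^\eta}{\mathrm B(\beta,\eta+1)},\qquad
v(-y)=\frac{\Gamma(\lambda)}{\Gamma(\alpha)}\,e^{(1-2\rho)y/4}J_\nu(2e^{y/2}).
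\end{equation}
The first function is the pdf of the logarithm of a beta variable. Since $-\psi''(x)\asymp x^{-2}$ for $x\ge b$, its variance is
\begin{equation}\label{rvar}
\sigma^2=\psi'(\beta)-\psi'(\lambda)\asymp\frac{\eta+1}{n(n+\eta+1)}\asymp\frac1n\,\frac{m-n+4}{m+4}.
\end{equation}

\emph{The case $p<2$.} If $\eta\ge0$, then $u$ is log-concave and Theorem~\ref{logconcave} applies. If $-\frac12<\eta<0$, then \eqref{vlower} and \eqref{vupper} still give $\|v\|_q\asymp n^{1/(2p)}$. As $p\eta+1>1-p/2>0$, we also have, uniformly in $\eta$,
\[
\|u\|_p=\frac{\mathrm B(n/2,p\eta+1)^{1/p}}{\mathrm B(\beta,\eta+1)}\asymp n^{1/q}.
\]
So $R_p\asymp n^{-1/(2q)}$ and $\Delta_p=\frac{\log n}{q-2}+O(1)$, which is the stated formula in this range.

\emph{Moments of $v^2$.} Let $p\ge2$. The Weber--Schafheitlin integral \cite[6.574--2]{GR} can be written
\[
\int_0^\infty r^{-2\varepsilon}J_\nu(r)^2\dd r=\frac{\Gamma(\varepsilon)\,\Gamma(\nu+\frac12-\varepsilon)}{2\sqrt\pi\,\Gamma(\varepsilon+\frac12)\,\Gamma(\nu+\frac12+\varepsilon)},\qquad0<\varepsilon<\nu+\tfrac12 .
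\]
For $-2\alpha<\zeta<\rho$, the substitution $r=2e^{y/2}$ therefore gives
\begin{equation}\label{mgf}
\int v(-y)^2e^{\zeta y}\dd y=\frac{\Gamma(\lambda)^2}{\Gamma(\alpha)^2}\,\frac{4^{\rho-\zeta}}{2\sqrt\pi}\,
\frac{\Gamma(\rho-\zeta)\,\Gamma(2\alpha+\zeta)}{\Gamma(\rho+\frac12-\zeta)\,\Gamma(2\alpha+2\rho-\zeta)} .
\end{equation}
At $\zeta=0$, the duplication formula yields
\[
\|v\|_2^2=\frac1{2\sqrt\pi}\,\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)}\,\frac{\Gamma(\alpha+\rho+\frac12)}{\Gamma(\alpha+\rho)}\,\frac{\Gamma(\rho)}{\Gamma(\rho+\frac12)}
\asymp\frac{\sqrt{n(n+\rho)(1+\rho)}}\rho .
\]
The second logarithmic derivative of \eqref{mgf} at $0$ is the variance $\varsigma^2$ of the pdf $v^2/\|v\|_2^2$. It is at most $\psi'(\rho)+\psi'(2\alpha)$. Thus
\begin{equation}\label{vtwo}
c/\rho\le\|v\|_2^2\le Cn(1+1/\rho),\qquad\varsigma\le C(1+1/\rho).
\end{equation}

\emph{The case $p=2$.} Put $\delta=\psi(\rho+\frac12)-\psi(\rho)$, and note that $\delta\asymp1/\rho$. The variable $e^Y$ has the beta law with parameters $n/2$ and $2\rho$. So $\Var Y\le C$ and $EY=\psi(\frac n2)-\psi(\frac n2+2\rho)$. The first logarithmic derivative of \eqref{mgf} at $0$ gives
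\[
E\widetilde Y=\delta-\log4+\psi(\tfrac n2)+\psi(\tfrac n2+2\rho).
\]
Hence $EY+E\widetilde Y=\delta+2\log\frac n4+O(1/n)$, and \eqref{logmom} shows that $Q=\frac n2\delta+O(1)$. The Gaussian upper bound on entropy and \eqref{vtwo} give $A\le\log n+\log(1+1/\rho)+C$. By \eqref{Alower} with $t=1$, $A\ge-\log n-2\delta-C$. Theorem~\ref{shannon} now gives the stated formula. It implies $\Delta_2/n=\frac\delta2(1+O(1/n))+o(1)$, which tends to $0$ exactly when $\rho=(m-n+2)/4\to\infty$.

\emph{The case $p>2$.} Now $q<2$, and $\eta>\alpha-\beta-\frac12\ge cn$ for large $n$. So $u$ is log-concave, with $\sigma^2\asymp1/n$ by \eqref{rvar}. From \eqref{ratio}, \eqref{norms} and \eqref{Ruv},
\[
\Delta_p=\frac2{2-q}\log\|v\|_q^q+O(\log n).
\]
Let $y_0$ be the mean of $v^2/\|v\|_2^2$. H\"older's inequality with the weight $1+(y-y_0)^2/\varsigma^2$, followed by \eqref{vtwo}, gives
\[
\|v\|_q^q\le C\|v\|_2^q\,\varsigma^{1-q/2}\le Cn(1+1/\rho).
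\]
This proves the upper bound. For $\rho\ge\frac12$ the lower bound follows from $\Delta_p\ge0$. Let $\rho<\frac12$. For $\nu\ge\frac12$ one has $|J_\nu|\le1$, and $|J_\nu(r)|\le r^{-1/2}$ for $r>2\nu$ (see \cite[Lemma 5]{OW}). Hence $rJ_\nu(r)^2\le2\nu\le2n$ for all $r>0$. Since $\Gamma(\lambda)/\Gamma(\alpha)\le Cn$, \eqref{ruv} gives $\|v\|_\infty\le Cn^{3/2}$. Therefore
\[
\|v\|_q^q\ge\frac{\|v\|_2^2}{\|v\|_\infty^{2-q}}\ge\frac c{n^{3/2}\rho},
\]
which proves the lower bound.
\end{proof}

\subsubsection{The uniform law on the ball}

For $m=n$ and $p=2$ we have $\rho=\frac12$, and $\psi(1)-\psi(\frac12)=2\log2$. Theorem~\ref{studentr} therefore gives
\[
U_p(X_n)=B_p+\frac{\log n}{(q-2)\,n}+O(1/n)\quad(p<2),\qquad
U_2(X_n)=B_2+\log2+O\Big(\frac{\log n}n\Big).
\]
The first formula proves the convergence seen numerically in \cite{ZV} for $q=2.1$, $3$ and $10$. Its factor $1/(q-2)$ accounts for the slowdown reported there as $q$ approaches $2$. It also shows that the last bound in Theorem~\ref{logconcave} is sharp. The second formula shows that the numerical conclusion does not extend to Shannon entropies. In the same way, for $m=n+2$ the gap $U_2-B_2$ tends to $1-\log2$.

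\subsection{Discussion}

Zozor and Vignat showed that an asymptotic minimizer need not approach a Gaussian in distribution or in Kullback--Leibler divergence. Theorem~\ref{main} identifies the weak closeness to a Gaussian that is required when $p\ne2$: the correlation \eqref{defK}, computed for whichever of $\Psi$ and $\widehat\Psi$ carries the exponent below $2$, must not be exponentially small. The correlation also governs the speed of convergence. Along an asymptotic minimizer of index $p<2$ we have $nL_p(K_p/n)=(2p+o(1))K_p$, so \eqref{twosided} gives $1+\Delta_p\asymp1+K_p$ for large $n$. In particular, $U_p-B_p=O(1/n)$ exactly when the correlation stays bounded away from zero.

Ellipticity alone is not sufficient, even for nonnegative wave functions. For the uniform law on the shell $1\le|x|\le1+e^{-n}$, Theorem~\ref{logconcave} applies with $\sigma\asymp e^{-n}$ and gives $U_p-B_p\to2/(q-2)$ for each $p<2$.

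The correlation criterion fails at $p=2$. For the ball, \eqref{norms}, \eqref{Kuw} and \eqref{rvar} give $K_2\le\frac14\log n+C$, although $\Delta_2\sim n\log2$. The jump at the boundary makes $S/n$ a Cauchy variable with a fixed scale, so the first condition of Theorem~\ref{shannon} fails. For $p<2$, frequencies of order $n$ are exponentially damped by $M$, whereas $|M|=1$ for $p=2$.

\section{Concluding remarks}

We have characterized the elliptical asymptotic minimizers of the uncertainty relation \eqref{EUR}. For $p\ne2$ the only assumption is that the entropies are finite; for $p=2$ we assumed finite logarithmic variances, with no uniformity in $n$. This settles the question of \cite{ZV} in the elliptical setting, and the same reduction gives the order of the Student-t deficit and the solution of the Student-r case.

Two questions remain. Our constants depend on $p$, so the results do not describe the transition in which $p$ tends to $2$ as $n$ grows. We have also not treated non-elliptical wave functions, such as the states of nonzero angular momentum included in \cite{PTD,PTTD}.

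\end{document}
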